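\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\yields}{\rightsquigarrow}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\inp}{\mathrm{in}}
\newcommand{\tr}{{\mathsf T}}

\begin{document}
\sloppy

\title{\Large\textbf{Unbounded Advantage of Perfect Quantum Network Coding\\
with Free Classical Communication on Undirected Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
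This paper asks how much more a quantum network assisted by free classical
communication can carry than a classical network on the same undirected graph.
Kobayashi, Le Gall, Nishimura and R\"otteler showed that a classical linear
solution of a $k$-pair problem gives a perfect quantum solution, and asked about
the converse. It is shown here that the converse fails by an unbounded factor.
For every large $k$ we construct a network with $k$ source-target pairs in which
every source sends a qubit perfectly to its target, with one qubit per edge, while
the classical coding rate is $O((\log\log k)^{-c})$ for a small absolute constant
$c>0$. The classical bound covers nonlinear and interactive codes with any fixed
schedule, shared randomness and vanishing error. It still holds if every edge has
full capacity in both directions and any of the pairs are reversed. The quantum
protocol needs only local stabilizer states, one round of Bell measurements, and
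Pauli corrections at the targets.
\end{abstract}

%=====================================================================
\section{Introduction}
%=====================================================================
\subsection{Background}

Network coding~\cite{ACLY} allows the nodes of a network to combine the messages
they receive. In the \emph{$k$-pair problem}, each of $k$ sources has a message
for its own target, and every edge has unit capacity. When the messages and the
channels are quantum, a classical solution need not carry over: two qubits cannot
be sent perfectly across the butterfly network~\cite{HINRY,LOW}.

Free classical communication removes this obstacle. Kobayashi, Le Gall, Nishimura
and R\"otteler~\cite{KLNR09} proved that, with this resource, every linear or
vector-linear classical solution over a finite ring yields a perfect quantum
solution on the same graph. Their nodes run the classical code coherently,
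measure the registers they no longer need, and report the outcomes to the
targets. The same authors later removed the assumption of
linearity~\cite{KLNR11}.

It is then natural to ask how much is lost by considering only quantum protocols
that come from classical codes. Teleportation reverses the direction of a quantum
edge, so the fair comparison is with classical coding on the underlying
\emph{undirected} graph. The closing question of Ref.~\cite{KLNR09} is whether
some undirected network admits a quantum solution but no classical one. A small
loss would still leave the simulation of classical codes nearly optimal. The
quantitative question is therefore whether a quantum solution always implies a
classical code of constant rate.

\subsection{Main results}

The main result of this paper (Theorem~\ref{thm:main}) is that it does not. For
every large $k$ there is a $k$-pair instance that is perfectly solvable with one
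qubit per edge and free classical communication, although its classical rate is
\[
O\bigl((\log\log k)^{-c}\bigr)
\]
for an absolute constant $c>0$. The classical protocols considered follow a
schedule that does not depend on the messages, as is usual in network coding.
They may be nonlinear, interactive and randomized, and may err with vanishing
probability. They may use every edge at full capacity in both directions, and may
choose the direction of each pair. The advantage thus survives even if the
classical side is granted every reversal that teleportation provides.

The quantum protocol has the same pattern of classical communication as that of
Ref.~\cite{KLNR09}. No measurement depends on the outcome of another, and
outcomes are sent only to the targets. What it gains is freedom from time order.
A classical node computes each symbol from symbols it has already received. A
quantum network can instead enforce a system of local linear equations, even when
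they depend on each other in a circle.

The proof has two new parts. For the classical side we use an inequality of
Cao~\cite{CaoCut}, which charges a transmission only once when it enters several
nested regions of the network. The first part is a circular system of equations
that beats this inequality by a small constant factor. The second part multiplies
this factor by itself any number of times, while keeping the nested regions that
the inequality needs. For this we take the nodes of the network to be forests of
ternary trees, and let an edge merge trees in the way that carries propagate in a
counter.

Our exponent is very small (the proof gives $c=10^{-13}$), and the networks are
far too large to build. The ratio between the two rates is never more than
$O(\log k)$, as recalled in Section~\ref{sec:conclusion}. We do not determine its
exact order.

\subsection{Related work}

The closest earlier separation that we know of is due to de Beaudrap and
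Herbert~\cite[Section~3.3.2]{dBH}. They give a network on which Bell pairs can be
distributed although no classical linear code exists, whichever directions are
chosen for the links and the pairs. That example concerns the existence of a
linear code. We know of no earlier unbounded gap between the quantum rate and the
rate of general classical codes on an undirected network.

Two unbounded gaps have recently been found in the classical theory. Li and
Li~\cite{LL} had conjectured that coding is no better than fractional routing in
undirected networks. This was refuted by Zhang, Li and Li~\cite{ZLL}, and
independently by Braverman and He (see Ref.~\cite{CaoLog}), and the worst-case
ratio is now known to be $\Theta(\log k)$~\cite{CaoLog}. Cao~\cite{CaoCut} also
showed that the cut bound can exceed the coding rate by a factor
$\Omega(\sqrt{\log k})$. The quantum rate lies between the classical coding rate
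and the cut bound, so neither result separates it from classical coding.

Several of our tools are borrowed. Proposition~\ref{prop:width} is a special case
of Cao's width bound~\cite[Theorem~3.1]{CaoCut}, which is related to the
transcript inequality of Liu, Li and Li~\cite{LLL}. We repeat its short proof in
order to allow errors and shared randomness. Cao also applies it to a poset of
labelled subtrees, with different nodes and edges from ours. The linear schemes
of Section~\ref{sec:schemes} are normal realizations in the sense of
Forney~\cite{Forney}, and their quantum implementation is a standard stabilizer
calculation (compare Refs.~\cite{dBR,dBH}). Exchanging two banks of registers by
three additions, through work registers that carry messages of their own, is a
technique of Ref.~\cite{ZLL}. The device of giving each addition its own
coordinate of a product index set is one that we recall from Ref.~\cite{OpenAI}.
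Finally, Braverman, Garg and Schvartzman~\cite{BGS} amplify a gap by replacing
edges with pairs of another network. We use this idea, but their analysis by
girth bounds only routing, and so a different way of combining the copies is
needed here.

%=====================================================================
\section{\boldmath The $k$-pair problem}
%=====================================================================

An instance consists of a directed graph $G=(V,E)$ and pairs of nodes
$(s_1,t_1),\ldots,(s_k,t_k)$. Logarithms are to base two.

\subsubsection*{\boldmath The classical $k$-pair problem.}

The source $s_i$ holds a message $X_i$ from a finite set, and the messages are
independent. A \emph{classical protocol} is a finite sequence of transmissions,
numbered $j=1,\ldots,J$. Each has a sender, a receiver and a finite alphabet
$\Sigma_j$, all fixed in advance. The sender and the receiver are the two ends of
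an edge, in either order. The transmitted symbol $Y_j\in\Sigma_j$ is an arbitrary
function of the sender's own messages, the symbols it received earlier, and a
random string that is shared by all nodes and independent of the messages. At the
end, $t_i$ computes an estimate $\hat X_i$ from the same kind of data.

The protocol has \emph{load} $n$ if, for each edge and each of its two
directions, the sum of $\log|\Sigma_j|$ over the corresponding transmissions is
at most $n$. A \emph{rate} $\rho$ is achievable if there are protocols with load
$n\to\infty$ for uniform messages of at least $\rho n$ bits, with error
probability tending to zero. A classical solution in the sense of
Ref.~\cite{KLNR09}, over any alphabet with at least two symbols and for any
acyclic orientation of $G$, gives rate one.

\subsubsection*{\boldmath The quantum $k$-pair problem.}

We use the model of Ref.~\cite{KLNR09}. Each source holds one qubit of an unknown
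$k$-qubit state. Each edge can transmit one qubit, in its own direction. Local
operations and classical communication between any nodes are free, and there is
no prior entanglement. The instance is \emph{solvable over $\bbC^2$} if some
protocol transfers the state exactly, with certainty, so that the qubit of $s_i$
ends at $t_i$.

%=====================================================================
\section{An unbounded separation}
%=====================================================================

This section proves the following theorem.

\begin{theorem}\label{thm:main}
There are constants $c,C>0$ such that, for every sufficiently large $k$, there is
a simple directed acyclic graph with $k$ pairs of nodes, all $2k$ of them
distinct, that has the following properties.
\begin{enumerate}
\item[(i)] The quantum $k$-pair problem is solvable over $\bbC^2$. In the
protocol, the nodes prepare local stabilizer states, make non-adaptive Bell
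measurements, and send the outcomes to the targets, which apply Pauli
corrections.
\item[(ii)] Every classical protocol with load $n$ satisfies
\[
\frac1k\sum_{i=1}^k I(X_i;\hat X_i)\le\frac{C\,n}{(\log\log k)^{c}} .
\]
The same holds after exchanging source and target in any of the pairs.
\end{enumerate}
\end{theorem}

If $X_i$ is uniform on $b$ bits and is decoded with error probability at most
$\delta$, Fano's inequality gives $I(X_i;\hat X_i)\ge(1-\delta)b-1$. Hence:

\begin{corollary}
On these instances every achievable classical rate is at most
$C(\log\log k)^{-c}$. In particular, for large $k$ there is no classical solution
over any nontrivial alphabet, for any acyclic orientation of the edges.
\end{corollary}

Subsections~\ref{sec:schemes} and~\ref{sec:width} give a sufficient condition for
quantum solvability and a bound for classical protocols.
Subsection~\ref{sec:base} sets the first against the second on one fixed network.
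Subsection~\ref{sec:amplify} amplifies the resulting gap and proves the theorem.

%---------------------------------------------------------------------
\subsection{Linear schemes without time order}\label{sec:schemes}
%---------------------------------------------------------------------

A \emph{link} is an unordered pair of distinct nodes. Let $\calG$ and $\calD$ be
finite multisets of links. Each link $e$ of $\calG$ has one variable
$z_e\in\bbF_2$, seen by both of its ends. Each link of $\calD$ has two
\emph{terminal variables} in $\bbF_2$, one private to each end. A \emph{linear
scheme} gives every node $v$ a linear subspace $C_v$ of allowed values for the
variables that $v$ sees. A \emph{solution} is an assignment allowed by all nodes.
A node may also use private auxiliary variables, since these can be removed by
projecting $C_v$.

We write $\calG\yields\calD$ if there is a linear scheme such that the values of
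the terminal variables, over all solutions, form exactly the set
$\{(x,x):x\in\bbF_2^{\calD}\}$. In words, the two variables of each link of
$\calD$ agree and are otherwise unrestricted. No order of evaluation is required.

We write $+$ for the union of multisets. The following rules will be used freely.
\begin{itemize}
\item If $\calD\subseteq\calG$, then $\calG\yields\calD$. The links of a path
yield the link between its ends.
\item If $\calG\yields\calD$ and $\calG'\yields\calD'$, then
$\calG+\calG'\yields\calD+\calD'$.
\item The relation is preserved by an injective renaming of the nodes.
\item If $\calG\yields\calG'$ and $\calG'\yields\calD$, then $\calG\yields\calD$.
\end{itemize}
For the last rule, impose the equations of both schemes. At each end of a link of
$\calG'$, let the second scheme use the terminal variable of the first in place
of the variable of that link. These terminal variables become auxiliary, and the
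first scheme forces exactly that they agree in pairs. The other rules are
immediate.

\begin{proposition}\label{prop:quantum}
Suppose that $\calG\yields\calD$. Direct the links of $\calG$ and $\calD$
arbitrarily, and take them as the edges and the pairs of an instance. This
instance is solvable over $\bbC^2$ by a protocol of the form described in
Theorem~\ref{thm:main}(i).
\end{proposition}

\begin{proof}
The protocol is as follows.
\begin{enumerate}
\item Each node $v$ prepares the uniform superposition over $C_v$, with one qubit
for each variable that it sees.
\item The tail of each edge $e$ sends its qubit for $z_e$ to the head. The head
measures the two qubits for $z_e$ in the Bell basis
$2^{-1/2}\sum_z(-1)^{g_ez}\ket{z,z+d_e}$, obtaining $d_e,g_e\in\bbF_2$.
\item Each source measures its input qubit and its terminal qubit in the Bell
basis.
\item All outcomes are sent to the targets, which correct their terminal qubits.
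\end{enumerate}
For $w\in\bigoplus_vC_v$, let $\zeta(w)\in\bbF_2^{\calG}$ list the values of the
edge variables at the tails. Let $\delta(w)\in\bbF_2^{\calG}$ list the differences
between the values at the heads and the tails, and let $\pi(w)$ list the terminal
variables. The solutions of the scheme form $\ker\delta$. After Step~2, the
terminal qubits are in a state proportional to
\[
\sum_{w:\ \delta(w)=d}(-1)^{g\cdot\zeta(w)}\ket{\pi(w)} .
\]
Consider outcomes $d,g$ of nonzero probability. Choose $w_0$ with
$\delta(w_0)=d$, and put $(u,u')=\pi(w_0)$. The linear form
$w\mapsto g\cdot\zeta(w)$ vanishes on $\ker\delta\cap\ker\pi$, since otherwise the
terms above cancel in pairs. Hence there is a vector $f$ such that
$g\cdot\zeta(w)=f\cdot x$ whenever $w\in\ker\delta$ and $\pi(w)=(x,x)$. Every $x$
arises from the same number of solutions, so the state is proportional to
\[
\sum_{x\in\bbF_2^{\calD}}(-1)^{f\cdot x}\ket{x+u,\,x+u'} .
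\]
This is a product of Bell states, one for each pair, and the targets can compute
$u,u',f$ from the outcomes. Steps~3 and~4 are therefore teleportation. No
measurement depends on the outcome of another.
\end{proof}

A small example is worked out in Appendix~\ref{app:example}.

%---------------------------------------------------------------------
\subsection{The bound for classical protocols}\label{sec:width}
%---------------------------------------------------------------------

A \emph{down-set} of a poset is a subset that contains, with each element, all
smaller elements. We say that two sets \emph{differ by} $Z$ if one of them is the
disjoint union of the other and $Z$.

\begin{proposition}[after Cao~\cite{CaoCut}]\label{prop:width}
Label each node $v$ of an instance by a down-set $F(v)$ of a finite poset $\Pi$.
Suppose that the labels of the ends of every edge differ by a chain, possibly
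empty, and let $E_1$ be the set of edges whose ends have distinct labels. Suppose
that the labels of every pair $s_i,t_i$ differ by an antichain of $m$ elements.
Then every classical protocol with load $n$ satisfies
\[
m\sum_{i=1}^k I(X_i;\hat X_i)\le 2n\,|E_1| .
\]
\end{proposition}

\begin{proof}
Put $Z_i=F(t_i)\setminus F(s_i)$. It suffices to prove
\begin{equation}\label{eq:up}
\sum_i|Z_i|\,I(X_i;\hat X_i)\le n\,|E_1| .
\end{equation}
Indeed, reversing the order of $\Pi$ and complementing all labels gives the same
inequality with $F(s_i)\setminus F(t_i)$ in place of $Z_i$, and the two add up to
the claim.

For $p\in\Pi$, let $U_p=\{v:p\in F(v)\}$, and let $S_p$ be the tuple of messages
$X_i$ with $p\in Z_i$. Let the view $V_p^j$ consist of
\begin{itemize}
\item the random string, and the messages whose sources lie in $U_p$;
\item the messages $X_i$ such that $p<p'$ for some $p'\in Z_i$;
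\item the symbols received by nodes of $U_p$ in transmissions $1,\ldots,j$.
\end{itemize}
If $p\in Z_i$, then $s_i\notin U_p$, and no element of the antichain $Z_i$ lies
above $p$. Thus $S_p$ is independent of $V_p^0$. Also $t_i\in U_p$, so $\hat X_i$
is a function of $V_p^J$. By independence of the messages and the chain rule,
\begin{equation}\label{eq:region}
\sum_{i:\,p\in Z_i}I(X_i;\hat X_i)\le I(S_p;V_p^J)
=\sum_{j\text{ enters }U_p}
\bigl(H(Y_j\mid V_p^{j-1})-H(Y_j\mid V_p^{j-1},S_p)\bigr).
\end{equation}
Here $j$ \emph{enters} $U_p$ if its receiver is in $U_p$ and its sender is not. A
transmission inside $U_p$ contributes nothing, since $V_p^{j-1}$ determines its
symbol.

If $p<p'$, then $U_{p'}\subseteq U_p$, and $V_p^{j-1}$ contains both
$V_{p'}^{j-1}$ and $S_{p'}$. Hence
\[
H(Y_j\mid V_p^{j-1})\le H(Y_j\mid V_{p'}^{j-1},S_{p'}).
\]
The elements $p$ for which a fixed $j$ enters $U_p$ form a chain. Its terms in
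Eq.~\eqref{eq:region} therefore telescope, and their sum is at most
$\log|\Sigma_j|$. This chain is empty unless $j$ uses an edge of $E_1$ from the
smaller label to the larger. Summing Eq.~\eqref{eq:region} over $p$ gives
Eq.~\eqref{eq:up}.
\end{proof}

The proof uses a single time order for all the transmissions. A linear scheme
need not have one.

%---------------------------------------------------------------------
\subsection{A scheme that beats the classical bound}\label{sec:base}
%---------------------------------------------------------------------

Let $N=37$ and $[N]=\{1,\ldots,N\}$. Let $Q=[N]^{3\times3}$, with elements
$q=(q_{j,s})_{j,s\in\{1,2,3\}}$. Let $P=\{1,2,3\}\times[N]^3$ and $L=|P|=3N^3$.
For $q\in Q$ put
\[
p_j(q)=\bigl(j,(q_{j,1},q_{j,2},q_{j,3})\bigr)\in P,\qquad
P(q)=\{p_1(q),p_2(q),p_3(q)\}.
\]
Let $\Pi_0=P\cup\{\star_1,\star_2\}\cup Q$ be the poset whose only strict
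relations are $p<q$ for $p\in P(q)$. The elements of $Q$ are called \emph{upper},
and all the others \emph{lower}. The two elements $\star_1,\star_2$ serve only as
padding. In this subsection, a node is a down-set of $\Pi_0$ with at most one
upper element.

\begin{proposition}\label{prop:base}
There are multisets of links $\calG_0\yields\calD_0$ such that
\begin{enumerate}
\item[(a)] the ends of each link of $\calG_0$ differ by a single element, or by a
chain $\{p,q\}$;
\item[(b)] the ends of each link of $\calD_0$ differ by an antichain of $L$
elements;
\item[(c)] $|\calG_0|=\gamma L|\calD_0|$ for a constant $\gamma$ with
$1/2<\gamma<1$.
\end{enumerate}
\end{proposition}

The idea is as follows. Consider the nodes
\[
o=P,\qquad a_p=P\setminus\{p\},\qquad b_q=P\cup\{q\}.
\]
For $p<q$, a single link from $a_p$ to $b_q$ gains two elements. We send a
register $x$ over this link and keep a register $y$ at $o$. If the contents of $x$
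and $y$ can be exchanged, the elements $p$ and $q$ are gained by two different
messages, and neither message gains a chain. A reversible circuit performs most
of the exchange without using any extra link. A small circular system of
equations finishes it.

\begin{proof}
Write $q\sim_s q'$ if $q_{j,s}\ne q'_{j,s}$ for all three values of $j$ and the
other six entries agree. We use the following one-bit registers:
\begin{itemize}
\item $x_{q,j}$, starting at the node $\emptyset$, for $q\in Q$ and
$j\in\{1,2,3\}$;
\item $y_{q,j}$, starting at the node $P(q)$, for the same indices;
\item $w_{q,q',j,s}$, starting at $\emptyset$, for all $j$, $s$ and all ordered
pairs $q\sim_sq'$.
\end{itemize}
There are $K=N^9(6+9(N-1)^3)$ registers. The initial content of each is a terminal
variable. A register moves from a node to a larger one by adding one element at a
time. Each step is a new link of $\calG_0$, whose variable is the current content
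of the register. Gates are equations at the nodes where they are applied.

\medskip\noindent\emph{The reversible circuit.}
Define the following subsets of $P$:
\begin{align*}
B_s(q)&=\{(j,u)\in P: u_r=q_{j,r}\text{ for all }r>s\} &&(s=0,1,2,3),\\
A_s(q)&=\{(j,u)\in P: u_r=q_{j,r}\text{ for all }r\ne s\} &&(s=1,2,3).
\end{align*}
Thus $B_0(q)=P(q)$, $B_3(q)=P$, and $P(q)\subseteq A_s(q)\subseteq B_s(q)$. Put
$R_s(q)=B_s(q)\setminus A_s(q)$. An element of $B_{s-1}(q)\setminus P(q)$
disagrees with $q$ at some position $r<s$, so
\begin{equation}\label{eq:between}
B_{s-1}(q)\setminus P(q)\subseteq R_s(q).
\end{equation}
If $q\sim_sq'$, then $q$ and $q'$ have the same sets $A_s$, $B_s$ and $R_s$, and
$P(q)\cap P(q')=\emptyset$. Therefore
\begin{equation}\label{eq:four}
R_s(q)\ \subseteq\ R_s(q')\cup P(q')\ \subseteq\ B_s(q)\setminus P(q)\
\subseteq\ B_s(q').
\end{equation}

The circuit has three stages, $s=1,2,3$. In stage $s$, the register
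$w_{q,q',j,s}$ visits the four nodes of Eq.~\eqref{eq:four} in order, and then
moves on to $o$. The register $x_{q,j}$ visits the first and the third, which
depend only on $q$. The register $y_{q',j}$ visits the second and the fourth,
which depend only on $q'$. By Eq.~\eqref{eq:between}, every register moves only to
larger nodes, also from one stage to the next.

In stages 1 and 3, we add $x_{q,j}$ to $w_{q,q',j,s}$ at the first and third
nodes, and we add $w_{q,q',j,s}$ to $y_{q',j}$ at the second and fourth. The net
effect is to add $x_{q,j}$ to $y_{q',j}$. In stage 2, we add $w_{q,q',j,s}$ to
$x_{q,j}$ at the first and third nodes, and we add $y_{q',j}$ to $w_{q,q',j,s}$ at
the second and fourth. The net effect is to add $y_{q',j}$ to $x_{q,j}$. In both
cases the register $w_{q,q',j,s}$ gets back its initial content.

A \emph{line in direction $(j,s)$} is a set of $N$ elements of $Q$ that agree in
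all entries except $(j,s)$. Let $J_{j,s}$ be the operator on $\bbF_2^Q$ that
replaces each coordinate by the sum over its line in direction $(j,s)$. These nine
operators commute. The adjacency matrix of $\sim_s$ is
\[
\Phi_s=(I+J_{1,s})(I+J_{2,s})(I+J_{3,s}).
\]
For each fixed second index of the registers $x$ and $y$, the circuit performs
\[
y\leftarrow y+\Phi_1x,\qquad x\leftarrow x+\Phi_2y,\qquad y\leftarrow y+\Phi_3x .
\]
After stage 3, the register $y_{q,j}$ is at $o$. The register $x_{q,j}$ is at
$P\setminus P(q)$, and we move it on to $a_{p_j(q)}$.

\medskip\noindent\emph{What remains to be corrected.}
From now on, $x,y\in\bbF_2^{Q\times\{1,2,3\}}$ denote the contents after the
circuit, and $x^\inp,y^\inp$ the initial contents. Operators on $\bbF_2^Q$ act on
each of the three components. Let $\calI$ be the ideal generated by the $J_{j,s}$
in the commutative algebra that they generate together with $I$. We have
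$\Phi_s\equiv I$ modulo $\calI$. Each of the three additions is its own inverse,
and with $I$ in place of $\Phi_s$ they exchange the two vectors. Hence
\begin{equation}\label{eq:correction}
x^\inp=y+\Delta_1x+\Delta_2y,\qquad y^\inp=x+\Delta_3x+\Delta_4y
\end{equation}
for some $\Delta_1,\ldots,\Delta_4\in\calI$.

Let $W\subseteq\bbF_2^Q$ be spanned by the indicator vectors of all lines. Each
$J_{j,s}$ has image in $W$ and vanishes on $W^\perp$. By commutativity, the same
holds for every element of $\calI$.

Define two matrices with columns indexed by $Q\times\{1,2,3\}$.
\begin{itemize}
\item The matrix $\partial_1$ has one row for each $j$ and each line $\lambda$ in
a direction $(j',s)$ with $j'\ne j$. This row is the indicator vector of
$\lambda\times\{j\}$. The element $p=p_j(q)$ is the same for all $q\in\lambda$,
and we say that the row \emph{belongs to} $a_p$. There are $18N^8$ rows.
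\item The matrix $\partial_2$ has one row for each $q\in Q$, namely the indicator
vector of $\{q\}\times\{1,2,3\}$. It \emph{belongs to} $b_q$. There are $N^9$
rows.
\end{itemize}
Together these rows span a space that contains $W\oplus W\oplus W$. To see this,
only the indicator of $\lambda\times\{j\}$ with $\lambda$ in a direction $(j,s)$
needs attention. It is the sum of the rows of $\partial_2$ for $q\in\lambda$ and
the two rows $\lambda\times\{j'\}$ of $\partial_1$ with $j'\ne j$.

It follows that $\Delta_1x$ and $\Delta_3x$ are linear functions of
$(\partial_1x,\partial_2x)$, and that $\Delta_3x+\Delta_4y$ lies in the span of
the rows. By Eq.~\eqref{eq:correction}, there is thus a linear map $\Psi$ such
that, for all $x$ and $y$, the triple
$(\xi,\eta,y')=\Psi(\partial_1x,\partial_2x,y)$ satisfies
\begin{equation}\label{eq:psi}
x+\partial_1^\tr\xi+\partial_2^\tr\eta=y^\inp,\qquad y'=x^\inp .
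\end{equation}

\medskip\noindent\emph{The circular step.}
For each $(q,j)$, add a link from $a_{p_j(q)}$ to $b_q$, with variable $z_{q,j}$.
For each row of $\partial_1$ or $\partial_2$, add two links between $o$ and the
node to which the row belongs. Their variables form vectors $\alpha,\xi$ for
$\partial_1$, and $\beta,\eta$ for $\partial_2$. Impose the equations
\begin{align*}
\alpha&=\partial_1x,\qquad z=x+\partial_1^\tr\xi
 &&\text{at the nodes }a_p,\\
\beta&=\partial_2z,\qquad x'=z+\partial_2^\tr\eta
 &&\text{at the nodes }b_q,\\
(\xi,\eta,y')&=\Psi\bigl(\alpha,\ \beta+\partial_2\partial_1^\tr\xi,\ y\bigr)
 &&\text{at }o.
\end{align*}
Each scalar equation involves only variables seen by one node. Here $x'_{q,j}$ is
private to $b_q$, and $y'$ is private to $o$.

The system is circular: $\xi$ depends on $\beta$, which depends on $z$, which
depends on $\xi$. However, the first two lines imply
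$\beta+\partial_2\partial_1^\tr\xi=\partial_2x$. Given those lines, the third is
equivalent to $(\xi,\eta,y')=\Psi(\partial_1x,\partial_2x,y)$. So for all $x$ and
$y$ there is exactly one solution. By Eq.~\eqref{eq:psi}, it has $x'=y^\inp$ and
$y'=x^\inp$. Finally, forward each $x'_{q,j}$ over two more links, from $b_q$ to
$P\cup\{q,\star_1,\star_2\}$.

\medskip\noindent\emph{Counting.}
All initial contents are unrestricted. Those of the registers $x$ and $w$ are
reproduced at $o$, and each gives the link $\{\emptyset,P\}$ of $\calD_0$. The
initial content of $y_{q,j}$ gives the link
$\{P(q),\,P\cup\{q,\star_1,\star_2\}\}$. Its ends differ by
$(P\setminus P(q))\cup\{q,\star_1,\star_2\}$, an antichain of $L$ elements. Thus
$|\calD_0|=K$, and (a) and (b) hold.

Each register $w$ uses $L$ links, and each $y_{q,j}$ uses $L-3$. Each $x_{q,j}$
uses $L-1$ links to reach $a_{p_j(q)}$, followed by the link $z_{q,j}$ and two
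final links. Adding two links for each row of $\partial_1$ and $\partial_2$, we
get
\[
|\calG_0|=KL-3N^9+2(18N^8+N^9)=KL-N^8(N-36)=KL-N^8 .
\]
This proves (c), with $1-\gamma=N^8/(KL)=1/(37\cdot419910\cdot151959)$.
\end{proof}

%---------------------------------------------------------------------
\subsection{Amplification over forests}\label{sec:amplify}
%---------------------------------------------------------------------

We would like to supply each link of $\calG_0$ by another copy of the same
scheme, and to repeat this $T$ times. For this, the links produced by one copy
must be exactly the links consumed by others. The following family of nodes is
symmetric enough to arrange that.

Let $\Lambda$ be a finite set of \emph{leaves}. A \emph{tree of height $0$} is a
leaf. A \emph{tree of height $h\ge1$} is a set of three trees of height $h-1$,
called its \emph{children}, whose leaf sets are pairwise disjoint. Let $\Pi$ be
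the set of trees of height at most $H$, ordered by the subtree relation. A
\emph{forest} is a down-set of $\Pi$ that contains $\Lambda$ and whose maximal
elements, called \emph{roots}, have pairwise disjoint leaf sets. Its
\emph{profile} is the vector $r\in\bbZ^H$ in which $r_h$ is the number of roots of
height $h$, for $1\le h\le H$. From now on the nodes are forests.

A \emph{cascade of shape $(h,\ell)$}, where $h,\ell\ge1$, is a chain of $\ell$
trees of heights $h,h+1,\ldots,h+\ell-1$. Its \emph{side trees} are the children
of its members that are not themselves members. The bottom tree has three such
children, and every other member has two. If all side trees are roots of a
forest, then adding the cascade gives another forest. This changes the profile by
a vector that depends only on the shape and has entries of absolute value at most
three.

A \emph{move} is a link $\{F,F'\}$ with $F\subset F'$ such that $F'\setminus F$ is
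a union of cascades whose top trees have pairwise disjoint leaf sets. Its
\emph{type} is the multiset of shapes of these cascades, and its \emph{start} is
the profile of $F$. A move with just one cascade is \emph{elementary}. Adding the
cascades one at a time shows that a move of type $\mu$ is yielded by a path of
$|\mu|$ elementary moves.

Any two moves with the same type and the same start are related by a permutation
of $\Lambda$. Indeed, their larger forests have the same number of roots of each
height, and the top trees of the cascades are among these roots. Match the roots
so that cascades of equal shape correspond. Then use the fact that the
automorphisms of a complete ternary tree are transitive on the descending paths
of a given length from its top.

For a move with start $r$ and type $\mu$, let $[r;\mu]$ be the multiset of its
$|\Lambda|!$ images under the permutations of $\Lambda$. By the last paragraph,
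this multiset depends only on $r$ and $\mu$. For a set $\calB$ of profiles, put
$[\calB;\mu]=\sum_{r\in\calB}[r;\mu]$.

Now we can prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $L$, $\gamma$ and $K=|\calD_0|$ from Proposition~\ref{prop:base}. Let $g_1$
be the number of links of $\calG_0$ whose ends differ by one element, and $g_2$
the number of the others. Thus $g_1+g_2=\gamma KL$. Fix an integer $T\ge1$ and set
\[
M=4^{T+1},\quad H=2M,\quad R=3(|\Pi_0|+1)L^TM,\quad S=10\,TRH,\quad
|\Lambda|=3^{H+1}S .
\]
Every vector with entries in $\{0,\ldots,S\}$ is the profile of a forest. Such a
forest uses fewer than $|\Lambda|/2$ leaves in its roots of positive height, so it
has at least $R$ roots of height $0$. For $1\le\ell\le2^T$, define the type
\[
\mu_\ell=\{(h,\ell):1\le h\le M\}.
\]
A multiple of a type is obtained by repeating all its shapes. The first step is
to run the scheme of Proposition~\ref{prop:base} with a family of cascades in
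place of each element of $\Pi_0$.

\begin{lemma}\label{lem:lift}
Let $1\le t\le T$ and $1\le\ell\le2^{T-t}$, and put $\mu=L^{t-1}\mu_\ell$ and
$\mu'=L^{t-1}\mu_{2\ell}$. Let $r$ be a vector with $R\le r_h\le S$ for all $h$.
Then some $K$ moves of type $L\mu$ are yielded by $g_1$ moves of type $\mu$, $g_2$
moves of type $\mu'$, and at most $2\ell L^{t-1}(K+g_1)$ elementary moves. Each of
the $K+g_1+g_2$ moves of the first three kinds has start $r+d$, where the offset
$d$ of that move is independent of $r$ and has entries of absolute value at most
$R$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Take a forest $F_0$ with profile $r$. For each member $\sigma=(h,\ell)$ of $\mu$,
counted with multiplicity, choose the following cascades.
\begin{itemize}
\item For each lower element $p$ of $\Pi_0$, a cascade $\kappa(\sigma,p)$ of shape
$(h,\ell)$ whose side trees are roots of $F_0$.
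\item For each upper element $q$, a cascade $\kappa(\sigma,q)$ of shape
$(h+\ell,\ell)$. The children of its bottom tree are the top trees of the three
cascades $\kappa(\sigma,p)$ with $p<q$. Its other side trees are roots of $F_0$.
\item If $h\le\ell$, one \emph{spare} cascade of shape $(h,\ell)$ whose side trees
are roots of $F_0$.
\end{itemize}
There are at most $R/3$ cascades, and each needs at most three roots of each
height. So they can be chosen with no root of $F_0$ used twice. All heights are at
most $M+2\ell\le H$.

For a node $X$ of Subsection~\ref{sec:base}, let $F(X)$ be the union of $F_0$ and
all the cascades $\kappa(\sigma,e)$ with $e\in X$. Since $X$ is a down-set with at
most one upper element, $F(X)$ is a forest. Its profile differs from $r$ by a
vector that is independent of $r$ and has entries of absolute value at most $R$.
The map $X\mapsto F(X)$ is injective, so it preserves the relation
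$\calG_0\yields\calD_0$.

Let $\mu^+$ be obtained from $\mu$ by replacing each $(h,\ell)$ with
$(h+\ell,\ell)$. A link of $\calG_0$ that adds a lower element becomes a move of
type $\mu$. One that adds an upper element becomes a move of type $\mu^+$. One
that adds a chain $\{p,q\}$ becomes a move of type $\mu'$, because
$\kappa(\sigma,p)\cup\kappa(\sigma,q)$ is a single cascade of shape $(h,2\ell)$. A
link of $\calD_0$ adds an antichain, so its cascades have disjoint leaf sets. It
becomes a move of type $L\mu$ or $(L-1)\mu+\mu^+$.

It remains to replace $\mu^+$ by $\mu$. Let $\{F,F'\}$ be one of the above moves
that adds an upper element $q$ and has type $\mu^+$ or $(L-1)\mu+\mu^+$. Add the
$\ell L^{t-1}$ spare cascades to $F'$, and delete the $\ell L^{t-1}$ cascades
$\kappa(\sigma,q)$ whose bottom height exceeds $M$. The result is a forest $F''$,
and $\{F,F''\}$ is a move of type $\mu$ or $L\mu$, respectively, with the same
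start. The forests $F'$ and $F''$ are joined by a path of $2\ell L^{t-1}$
elementary moves. With this path, either of the links $\{F,F'\}$ and $\{F,F''\}$
yields the other. At most $K+g_1$ such paths are needed.
\end{proof}

We continue with the proof of Theorem~\ref{thm:main}. For $0\le t\le T$, define
the box
\[
\calB_t=\{r\in\bbZ^H:(2t+1)R\le r_h\le S-(2t+1)R\ \text{ for all }h\}.
\]
The side of $\calB_0$ has at least $8TRH$ points, and that of $\calB_T$ has $4TR$
fewer. Hence $|\calB_T|\ge(1-\frac1{2H})^H|\calB_0|\ge|\calB_0|/2$. Put
$\omega=|\calB_0|\cdot|\Lambda|!$.

Let $\cost(\calD)$ be the least size of a multiset $\calG$ of elementary moves
with $\calG\yields\calD$. By the rules of Subsection~\ref{sec:schemes}, the cost
is subadditive, and $\calG'\yields\calD$ implies $\cost(\calD)\le\cost(\calG')$.
For $1\le\ell\le2^{T-t}$, put
\[
f_t(\ell)=\frac{\cost\bigl(K^t\,[\calB_t;L^t\mu_\ell]\bigr)}{K^tL^t\,\omega}.
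\]
The moves in this definition exist, since each of the relevant forests has at
least $R\ge3L^TM$ roots of every height. A move of type $\mu_\ell$ costs at most
$M$, so $f_0(\ell)\le M$.

Let $t\ge1$, and let $\calB$ be the box defined by $2tR\le r_h\le S-2tR$. For
every offset $d$ in Lemma~\ref{lem:lift} we have
\[
\calB_t\subseteq\calB+d\subseteq\calB_{t-1}.
\]
Apply the lemma to each $r\in\calB$, and take the images under all permutations
of $\Lambda$. Each move of the lemma with offset $d$ and type $\nu$ gives rise to
$[\calB+d;\nu]$. By the two inclusions, $K[\calB_t;L^t\mu_\ell]$ is therefore
yielded by
\[
g_1[\calB_{t-1};L^{t-1}\mu_\ell]+g_2[\calB_{t-1};L^{t-1}\mu_{2\ell}]
\]
together with at most $2\ell L^{t-1}(K+g_1)\,\omega$ elementary moves. Take
$K^{t-1}$ copies of this relation. Since $K+g_1\le2KL$, we obtain
\[
f_t(\ell)\le\frac{g_1f_{t-1}(\ell)+g_2f_{t-1}(2\ell)}{KL}+4\ell .
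\]
So $\varphi_t=\max_{\ell\le2^{T-t}}f_t(\ell)$ satisfies $\varphi_0\le M$ and
$\varphi_t\le\gamma\varphi_{t-1}+2^{T-t+2}$. As $\gamma>1/2$ and $M=4^{T+1}$, it
follows that
\[
f_T(1)\le\gamma^TM+2^{T+2}\le2\gamma^TM .
\]

Let $\calD=K^T[\calB_T;L^T\mu_1]$. It has $k_T=K^T|\calB_T|\cdot|\Lambda|!$ links.
The ends of each differ by $m=L^TM$ trees with disjoint leaf sets, which form an
antichain of $\Pi$. We have shown that there is a multiset $\calG$ of elementary
moves with $\calG\yields\calD$ and
\[
|\calG|\le2\gamma^TM\cdot K^TL^T\omega\le4\gamma^Tm\,k_T .
\]
Moreover $k_T\to\infty$ as $T\to\infty$. Since $\log S=O(T)$ and
$\log|\Lambda|=O(4^T)$, we have $\log\log k_T=O(4^T)$.

Given a large $k$, choose the largest $T$ with $k_T\le k$. Then $k<k_{T+1}$, so
$\log\log k=O(4^T)$. With $c=\log_4(1/\gamma)>10^{-13}$, this gives
$\gamma^T=O((\log\log k)^{-c})$. Take $\lceil k/k_T\rceil$ copies of $\calG$ and
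of $\calD$, and keep only $k$ links of the latter. We obtain
$\calG^*\yields\calD^*$ with $|\calD^*|=k$ and $|\calG^*|\le8\gamma^Tmk$.

The instance is now defined as follows. Its nodes are the forests, each labelled
by itself. Its edges are the links of $\calG^*$, directed from the smaller forest
to the larger. Subdivide each edge by a new node that carries the label of the
tail. For each link of $\calD^*$, attach a new source by an edge into one end, and
a new target by an edge out of the other end. Each of these carries the label of
its neighbor. The graph is simple and acyclic, and its $2k$ terminals are
distinct.

Since a path yields the link between its ends, the edges of this graph yield its
$k$ pairs. Proposition~\ref{prop:quantum} then gives (i). The labels of the ends
of every edge differ by a chain, and exactly $|\calG^*|$ edges join distinct
labels. Whichever way the pairs are directed, Proposition~\ref{prop:width} gives
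\[
\frac1k\sum_{i=1}^kI(X_i;\hat X_i)\le\frac{2n|\calG^*|}{mk}\le16\gamma^Tn .
\]
This proves (ii).
\end{proof}

%=====================================================================
\section{Concluding remarks}\label{sec:conclusion}
%=====================================================================

Simulating classical codes, linear or not, can miss the quantum rate of an
undirected network by an unbounded factor. The protocols that show this are
themselves linear over $\bbF_2$. They differ from simulated classical codes in
that their equations need not be evaluated in any order.

The factor cannot exceed $O(\log k)$. Suppose that an instance is solvable over
$\bbC^2$, and let each source send half of a locally prepared Bell pair. The
Schmidt rank across a cut starts at one. It at most doubles when a qubit crosses
the cut, and it does not grow under local operations and classical communication.
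So every cut has at least as many edges as the number of pairs it separates. By
the flow--cut theorem~\cite{AR,LLR}, fractional routing on the undirected graph
then achieves rate $\Omega(1/\log k)$.

The main open problem is to close the gap between $(\log\log k)^{c}$ and
$\log k$. Our double logarithm arises because chains of length $H$ need trees with
about $3^H$ leaves, and we use all permutations of these leaves. A smaller family
of forests with the same closure property would improve the bound. It would also
be interesting to know whether the ratio can be unbounded on planar networks.

\appendix

\section{Example of the quantum protocol}\label{app:example}

We illustrate Proposition~\ref{prop:quantum} on a miniature of the circular step.
This instance can also be solved by routing. Its only purpose is to show how the
measurements handle a cycle of equations.

There are three nodes $a,o,b$. The edges are $a\to o$, $a\to b$ and $o\to b$, with
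variables $\xi$, $z$ and $\beta$. The pair $(a,o)$ has terminal variables $x,x'$,
and the pair $(o,b)$ has terminal variables $y,y'$. The equations are
\[
z=x+\xi\ \text{ at }a,\qquad
\beta=z=y'\ \text{ at }b,\qquad
\beta=y,\ \ x'=\beta+\xi\ \text{ at }o .
\]
The node $o$ constrains $\beta$, which comes back to it through $a$ and $b$ from
its own variable $\xi$. For each $x$ and $y$ there is one solution, namely
$z=\beta=y'=y$, $\xi=x+y$ and $x'=x$.

Each node prepares the uniform superposition over the solutions of its own
equations. Let $(d_1,g_1)$, $(d_2,g_2)$ and $(d_3,g_3)$ be the outcomes of the
Bell measurements on the three edges, in the order listed. Write $\xi$, $z=x+\xi$
and $\beta=y$ for the values at the tails. The values at the heads are $\xi+d_1$,
$z+d_2$ and $y+d_3$. The equations at $b$ give $y'=y+d_3$ and $z=y+d_2+d_3$. Hence
$\xi=x+y+d_2+d_3$, and the equations at $o$ give $x'=x+d_1+d_2+d_3$. The phase is
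$(-1)^{g_1\xi+g_2z+g_3y}$. Up to a global factor, the terminal qubits are in the
state
\[
\Bigl(\sum_{x}(-1)^{g_1x}\ket{x,\ x+d_1+d_2+d_3}\Bigr)\otimes
\Bigl(\sum_{y}(-1)^{(g_1+g_2+g_3)y}\ket{y,\ y+d_3}\Bigr).
\]
These are two Bell states known to the targets, and teleportation completes the
protocol.

\end{document}
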